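# The Secret Key–Private Keys Capacity Region of Four-Terminal Linear Sources without Low-Degree Cross-Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract: Three terminals use public discussion to generate a common secret key and up to ν pairwise private keys, 1 ≤ ν ≤ 3. All keys are hidden from a fourth terminal with side information, and each private key is also hidden from the remaining legitimate terminal. We determine the capacity region for every finite linear source that has no cross-ratio of degree at most ν over the prime field. For every choice of the terminals allowed to speak, the region is a polytope given by a finite linear program. The converse covers all interactive nonlinear protocols, yet one simultaneous round of linear messages is optimal. No condition on the linear source is needed in the one-way model of Babaheidarian, Salimi and Aref, or in characteristic two when ν = 1.**

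## I. INTRODUCTION

A network often needs several keys at once, and a partner for one key may be an adversary for another. The same public messages must then be harmless to several differently informed observers.

Key agreement from correlated sources began with Maurer [2] and Ahlswede and Csiszár [3]. Csiszár and Narayan [4] found the multiterminal capacity when the eavesdropper has no side information, and Gohari and Anantharam [5] bounded it when she has some. For three terminals without eavesdropper side information, Ye and Narayan [6] studied one secret key together with one private key, and Zhang et al. [7] completed that region. Two private keys were studied in [8], [9], where the bounds meet in special cases. Babaheidarian, Salimi and Aref [1] combined a secret key, two private keys and an informed eavesdropper. They let only Terminal 3 speak, gave an inner bound and examined sources that form Markov chains. They proposed a third private key and the reversed public channel as further problems.

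Finite linear sources [10] are a standard class in which no Markov condition need hold. With an informed eavesdropper, Vippathalla et al. [11] found their single-key capacity for two users and for pairwise independent networks on trees. They asked whether linear communication always suffices.

In this paper we solve the four-terminal problem for finite linear sources, subject to a condition on their cross-ratios, which are eigenvalues defined in Section II. In each characteristic the condition excludes only finitely many values. Compared with [1], we obtain the exact region, allow three private keys, and let any set of terminals interact. Compared with [11], we treat three users without a tree structure, and several keys with different adversaries. The main step converts the conditional entropies of an arbitrary protocol into a linear protocol with the same rates.

Our tools are the classification of four subspaces [12], [13], general position arguments in the spirit of Schofield [14], noncommutative rank [15], [16], and the finite Brascamp–Lieb inequality [17]. Alignment over a prime subfield was used for interference networks in [19]. The four subspace problem and the cross-ratio also appear in Sun's work on distributed linear computation [20].

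Section II describes the model, Section III states the results, Section IV proves them, and Section V concludes. Throughout, $\{i,j,k\}=\{1,2,3\}$, and logarithms are to the base $p$, the characteristic of the field.

## II. PROBLEM SETUP

Let $X_1,\dots,X_4$ be linear functions of a uniform vector over $\mathbb F_p$. This includes linear sources over every $\mathbb F_{p^m}$. Terminal $l$ observes $n$ i.i.d. copies $X_l^n$. Terminals 1, 2 and 3 also have independent private randomness.

The terminals in a nonempty set $\mathcal T\subseteq\{1,2,3\}$ take turns sending public messages, for any finite number of rounds and at any rate. Let $F$ be the transcript. The secret key $K_0$ is held by Terminals 1, 2 and 3. The private key $K_k$ is held by Terminals $i$ and $j$, so it is indexed by the terminal that it excludes.

***Definition 1:*** A tuple $(R_0,\dots,R_3)$ is achievable if there are protocols with keys $K_a\in\mathcal K_a$ such that every holder recovers $K_a$ with vanishing error probability, $\frac1n\log|\mathcal K_a|\to R_a$, and

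$$\sum_a\log|\mathcal K_a|-H(K_0,\dots,K_3|X_4^n,F)=o(n),\tag{1}$$

$$I(K_k;X_k^n,F)=o(n),\qquad k=1,2,3.\tag{2}$$

The capacity region is the (closed) set of achievable tuples.

The model of [1] is $\mathcal T=\{3\}$, $R_3=0$, and its reversal is $\mathcal T=\{1,2\}$. As in [1], Terminal 4 does not collude with another terminal.

In a *perfect linear scheme*, each speaker sends one $\mathbb F_p$-linear function of its own observation. The keys are linear and are recovered without error, and the left sides of (1) and (2) are zero.

**The system of a source.** Let $P_l$ be the space of values that $X_l$ can take when the other two legitimate observations are zero. Put $Y_l=X_l\bmod P_l$ and $Y=(Y_1,Y_2,Y_3)$. Then $X_l$ consists of $Y_l$ and a uniform private part. The three private parts are independent of each other and of $Y$.

Let $V_l$ and $V_c$ be the supports of $Y_l$ and $Y$, and let $V_e$ be the support of $Y$ given $X_4=0$. Given $X_4$, the vector $Y$ is uniform on a coset of $V_e$.

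A *system* $M$ consists of five vector spaces and linear maps

$$M_e\to M_c\to M_l,\qquad l=1,2,3.$$

It is a representation of a quiver of type $\widetilde D_4$, and $V$ is an example. Homomorphisms, subsystems and quotients are defined space by space, compatibly with the maps. We write $x_l$ for the image of $x\in M_c$. The vector $\mathbf{dim}\,M$ lists the five dimensions in the order $(e,c;1,2,3)$. Let $P(M)$ be the convex hull of the dimension vectors of the subsystems of $M$.

A system is *reduced* if every $M_c\to M_l$ is onto and every $M_c\to M_i\oplus M_j$ is injective. The system $V$ is reduced.

In the following systems, all maps between nonzero spaces are identities:

- $S_0$ has dimension one everywhere.
- $S_k$ has dimension zero at $k$ and one elsewhere.
- $S_k'$ has dimension one at $c$ and $k$, and zero elsewhere.

Thus $S_a$ describes one ideal symbol of $K_a$.

A system is *homogeneous* if all maps $M_e\to M_l$ and $M_c\to M_i\oplus M_j$ are bijective. In suitable bases it is the system of a source

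$$(A,\ B,\ A+B,\ A+\Gamma B),$$

where $A,B$ are independent uniform vectors and $\Gamma,\Gamma-I$ are invertible.

We use two facts from the classification of systems [12], [13].

**(F1)** We can write $V=M^{(1)}\oplus\dots\oplus M^{(s)}$ with $\operatorname{Ext}^1(M^{(u')},M^{(u)})=0$ for $u<u'$. One summand $H$, possibly zero, is homogeneous. For each $k$, at most one summand lies in the $k$-th exceptional tube, meaning that it is an iterated extension of copies of $S_k$ and $S_k'$. The remaining summands are preinjective indecomposables, placed first, and preprojective indecomposables, placed last. These are *rigid*, meaning that they have no self-extensions. The vanishing of $\operatorname{Ext}^1$ persists under field extension and when $H$ is replaced by any homogeneous system.

**(F2)** The $k$-th tube is an abelian category whose simple objects $S_k,S_k'$ are rigid. Its objects are direct sums of uniserial objects. Each of these has alternating composition factors and is determined by its socle and length.

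***Definition 2:*** The *cross-ratios* of the source are the eigenvalues in $\overline{\mathbb F}_p$ of the matrix $\Gamma$ of $H$. They differ from 0 and 1. If $H=0$, there are none.

Take the partial sums in (F1), and refine each tube summand by its socle series. This gives a chain

$$0=V_0\subset V_1\subset\dots\subset V_L=V.$$

From now on $V_t$ denotes a member of this chain, and $V_{t,v}$ is its space at vertex $v$. Every layer $V_t/V_{t-1}$ is rigid or equals $H$, and its map from $e$ to $c$ is injective.

We have $\operatorname{Hom}(S_k',M)=\ker(M_c\to M_i\oplus M_j)$ and $\operatorname{Hom}(S_k,M)=\ker(M_e\to M_k)$. Since $V$ is reduced, the layers of a tube summand are therefore multiples of $S_k,S_k',S_k,\dots$, in this order. For two consecutive layers of that summand, $W=V_t/V_{t-2}$ satisfies

$$\begin{aligned}&W_c\to W_i\oplus W_j\text{ is injective, if the upper layer is a multiple of }S_k';\\&W_e\to W_k\text{ is injective, if the upper layer is a multiple of }S_k.\end{aligned}\tag{3}$$

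Conversely, these layers and (3) determine the summand up to isomorphism. Indeed, (3) forces every simple subobject into the first layer. By induction the filtration is the socle series, and (F2) applies.

## III. STATEMENT OF RESULTS

A *profile* is a coordinatewise nondecreasing map $x:\{0,\dots,L\}\to\mathbb R^5$ with $x(0)=0$. Its coordinates are $x^e,x^c,x^1,x^2,x^3$.

Let $\mathcal R_{\mathcal T}$ be the set of tuples $(R_0,\dots,R_3)$ for which there are profiles $\kappa_0,\kappa_1,\kappa_2,\kappa_3,z,w$ satisfying the following conditions for all indices, where $y=\kappa_1+\kappa_2+\kappa_3+z$:

$$\kappa_0(t)+y(t)+w(t)=\mathbf{dim}\,V_t,\tag{4}$$

$$\kappa_a(L)=R_a\,\mathbf{dim}\,S_a,\qquad \kappa_a^e(t)\le\kappa_a^c(t)\le\kappa_a^l(t)\quad(l\ne a),\tag{5}$$

$$z^c(t)\le z^i(t)+z^j(t),\qquad z^l(L)-z^l(t)\le z^c(L)-z^c(t),\tag{6}$$

$$w^c(t)\le\sum_{l\in\mathcal T}w^l(t),\tag{7}$$

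$$y(t)-y(s)\in P(V_t/V_s)\qquad(t-s\in\{1,2\}).\tag{8}$$

This is a rational polytope. It can be computed from the source matrices and involves no block length.

***Theorem 1 (capacity region):*** Let $\nu\in\{1,2,3\}$, and suppose that every cross-ratio of the finite linear source has degree greater than $\nu$ over $\mathbb F_p$. For every $\mathcal T$, a tuple with at most $\nu$ nonzero private key rates is achievable if and only if it lies in $\mathcal R_{\mathcal T}$. Every such rational tuple in $\mathcal R_{\mathcal T}$ is attained exactly by a perfect linear scheme of finite block length.

***Remark 1:*** Suppose that the source is disclosed modulo $V_t$. Equation (4) divides the remaining uncertainty among the transcript ($w$), the keys ($\kappa_a$) and a remainder ($z$). The second inequality in (6) expresses privacy among the legitimate terminals. The set of speakers enters only through (7).

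***Proposition 1 (outer bound):*** For every finite linear source, whatever its cross-ratios, the capacity region is contained in $\mathcal R_{\mathcal T}$.

***Corollary 1:*** Theorem 1 gives the capacity region, with no further condition on the finite linear source, in each of these cases:

1. The characteristic is two and at most one private key is required.
2. The observations $X_1,X_2,X_3$ are made of independent blocks, each seen by some subset of the three terminals. Here $X_4$ is any linear observation and all four keys are allowed.
3. The model is that of [1]. Here the theorem is applied after replacing $X_1$ and $X_2$ by their maximal common functions with $X_3$.

In case 1, a cross-ratio cannot lie in $\mathbb F_2$. In case 2, the kernels of the three maps $Y\mapsto Y_l$ are linearly independent. This fails in a nonzero homogeneous system, so $H=0$.

In case 3, Terminal 3 alone speaks and holds every key. Each requirement therefore depends only on the law of one pair $(X_3,X_l)$, and the common function is a sufficient statistic of $X_l$ for $X_3$. After the replacement $Y_3$ determines $Y$, so again $H=0$.

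For a system $M$, let $\Sigma(M)$ be the cokernel of $M_c\to M_1\oplus M_2\oplus M_3$. Let $\sigma_l$ be the composite $M_e\to M_l\to\Sigma(M)$, so that $\sigma_1+\sigma_2+\sigma_3=0$.

***Corollary 2:*** Consider any finite linear source in characteristic two, let all three terminals speak, and put $U_l=\sigma_l(V_e)$. The secret key capacity is

$$\min\{\dim U_1,\ \dim U_2,\ \dim U_3,\ \tfrac12\dim(U_1+U_2)\}.$$

In particular, the question of [11] has a positive answer for three users in characteristic two.

***Corollary 3:*** Let $A,B$ be independent and uniform on $\mathbb F_q$, and let

$$(X_1,X_2,X_3,X_4)=(A,\ B,\ A+B,\ A+\lambda B),$$

where $\lambda$ has degree greater than $\nu$ over $\mathbb F_p$. If all three terminals speak and at most $\nu$ private key rates are nonzero, the capacity region is given by

$$2R_0+R_1+R_2+R_3+\max\{R_1,R_2,R_3\}\le\log q.$$

Points with $R_0=R_3=0$ are also achievable with Terminal 3 silent.

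Thus, for $\lambda$ of degree at least four, one, two and three private keys have sum capacities $\frac12\log q$, $\frac23\log q$ and $\frac34\log q$.

***Remark 2:*** If $\lambda$ in this source has degree $\delta$, no perfect linear scheme has total rate above $(1-1/\delta)\log q$. For $\delta\le\nu$ and $\lambda\ne0,1$, the outer bound contains a tuple with $\delta$ private keys and total rate $\frac{\delta}{\delta+1}\log q$. Hence the last assertion of Theorem 1 fails at each excluded degree.

Corollaries 2 and 3 and Remark 2 are proved in Section IV.C.

## IV. PROOFS

### *A. Proof of Theorem 1 (achievability)*

Let $\operatorname{Ker}_{\mathcal T}M$ and $\Sigma_{\mathcal T}(M)$ be the kernel and cokernel of $M_c\to\bigoplus_{l\in\mathcal T}M_l$. Write $\operatorname{Ker}_k$ for $\operatorname{Ker}_{\{k\}}$.

Call $N\subseteq M$ *closed* if $\operatorname{Ker}_{\mathcal T}(M/N)=0$. This means that $x\in M_c$ lies in $N_c$ whenever $x_l\in N_l$ for all speakers $l$. By the snake lemma, $N$ is closed exactly when

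$$\dim\operatorname{Ker}_{\mathcal T}N=\dim\operatorname{Ker}_{\mathcal T}M\quad\text{and}\quad\Sigma_{\mathcal T}(N)\to\Sigma_{\mathcal T}(M)\text{ is injective}.\tag{9}$$

A closed subsystem is also closed for the full set of speakers, so $\Sigma(N)\to\Sigma(M)$ is injective.

A reduced system $N$ *carries* $r=(r_0,\dots,r_3)$ if there is a homomorphism $\varphi=(\varphi_a):N\to\bigoplus_aS_a^{r_a}$ such that $\varphi$ is onto at $e$, and at $c$ each $\varphi_k$ is onto when restricted to $\operatorname{Ker}_kN$.

***Lemma 1:*** If a closed subsystem $N\subseteq V^n$ carries $r$, then a perfect linear scheme attains $r/n$.

*Proof:* Each speaker announces $Y_l^n\bmod N_l$. By closedness, the transcript is equivalent to $Y^n\bmod N_c$. Write $Y^n=u+x$, with $x\in N_c$ and $u$ in a fixed complement of $N_c$. Since $u$ is public, Terminal $l$ knows $x_l$. It can therefore compute $K_a=\varphi_a(x)$ for every $a\ne l$.

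Given $(X_4^n,F)$, the vector $x$ is uniform on a coset of a space containing $N_e$, so the keys are jointly uniform. Given $(X_k^n,F)$, it is uniform on a coset of $\operatorname{Ker}_kN$, so $K_k$ is uniform. ∎

Fix a rational tuple in $\mathcal R_{\mathcal T}$ with at most $\nu$ nonzero private key rates, and choose rational profiles for it. Such tuples are dense among those in the theorem.

We may replace $V$ by $V^m$ and multiply all rates and profiles by $m$. By (8), we may thus assume that the profiles are integral and that layer $t$ has a subsystem of dimension $y(t)-y(t-1)$. Let $r$ be the scaled rates, and write $V=V^\circ\oplus H$.

***Lemma 2:*** After a further scaling, there are a homogeneous system $H'$ with $\mathbf{dim}\,H'=\mathbf{dim}\,H$ and a closed subsystem

$$N=N'\oplus S_0^{r_0}\subseteq V^\circ\oplus H'$$

such that $N'$ is reduced and carries $(0,r_1,r_2,r_3)$.

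*Proof:* We first work over $\overline{\mathbb F}_p$. In a *filtered system of profile $x$*, each space has a fixed basis whose vectors have levels in $\{1,\dots,L\}$. At vertex $v$, exactly $x^v(t)$ vectors have level at most $t$. The maps do not increase levels.

Take bases for the profile $\mathbf{dim}\,V_t$. At each vertex $v$, mark $y^v(t)-y^v(t-1)$ of the vectors of level $t$. Let $\mathcal A$ be the set of filtered systems $M$ on these bases in which the marked vectors span a subsystem $N'$.

The set $\mathcal A$ is defined by the vanishing of certain matrix entries, so it is an affine space. Hence finitely many nonempty Zariski-open subsets of $\mathcal A$ have a common point. The matrices of $N'$, of $M/N'$, and of any consecutive layers are submatrices, and they take every value allowed by the levels and marks. It therefore suffices to check that each condition below is open and holds for *one* choice of the relevant submatrices.

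*(a) $N'$ is reduced and carries $(0,r_1,r_2,r_3)$.*

Being reduced is open. On the reduced systems, the spaces $\operatorname{Ker}_lN'$ have constant dimensions and meet pairwise in zero. They and their pairwise sums therefore form vector bundles. A homomorphism $\varphi_k$ is just a linear map on $N_c'$ that vanishes on $\operatorname{Ker}_iN'+\operatorname{Ker}_jN'$, so it extends algebraically to nearby systems. The surjectivity requirements persist on an open neighborhood. Thus (a) is open.

For an example, (5) lets us filter $S_k^{r_k}$ with profile $\kappa_k$, using initial segments of its standard basis. Next consider filtered systems $Z$ of profile $z$. By the first inequality in (6), matching basis vectors in increasing order of level gives an injection $Z_c\to Z_i\oplus Z_j$. By the second, matching them in decreasing order gives a surjection $Z_c\to Z_l$. Each of these six conditions is open and nonempty, so some $Z$ is reduced. Then $N'=Z\oplus\bigoplus_kS_k^{r_k}$ has profile $y$ and satisfies (a).

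*(b) $Q=M/N'$ contains a closed copy of $S_0^{r_0}$.*

Fix $r_0$ vectors in $Q_e$, and let $g_l$ be the matrix of their images in $Q_l$. They generate a closed copy exactly when every $g_l$ is injective and the map

$$(x,(u_l)_{l\in\mathcal T})\longmapsto(x_l-g_lu_l)_{l\in\mathcal T}$$

has kernel of dimension at most $r_0$. These are open conditions, so (b) is open.

For an example, filter $S_0^{r_0}$ with profile $\kappa_0$. Add a filtered system of profile $w$ with $\operatorname{Ker}_{\mathcal T}=0$, which exists by (7) and the same matching argument. By (4), the sum has the required profile.

*(c) Each layer of $M$ is isomorphic to the corresponding layer of $V$, except that the layer corresponding to $H$ need only be homogeneous.*

A rigid system has an open isomorphism class, and homogeneity is open. The layer of $V$ is an example, in bases adapted to its subsystem of dimension $y(t)-y(t-1)$.

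*(d) Consecutive layers within a tube summand satisfy (3).*

This is open. Put $W=V_t/V_{t-2}$, and let $\alpha$ and $\beta$ be the increments of $y$ in its lower and upper layers.

Suppose that the upper layer is a multiple of $S_k'$. All basis vectors at $i$ and $j$ have the lower level, so levels do not restrict the maps into these spaces. By (3) and (8), there are at least as many marked vectors at $i$ and $j$ together as at $c$. By (3), the same holds for all vectors. Hence some injection sends marked vectors to marked vectors.

Suppose instead that the upper layer is a multiple of $S_k$. We can identify $W_e,W_i,W_j$ with one space $E$, and $W_c$ with $E\oplus W_k$. The maps out of $W_c$ are the projections, and $W_e$ is embedded as the graph of an injection $\gamma:E\to W_k$. By (3) and (8),

$$\beta^e\le\beta^c\le\min(\beta^i,\beta^j),\qquad \max(\beta^e,\alpha^c)\le\alpha^k.$$

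In $E$, choose $D_e\subseteq C\subseteq D_i\cap D_j$, where $D_e,C,D_i,D_j$ have dimensions $\beta^e,\beta^c,\beta^i,\beta^j$. Choose $D_k\supseteq\gamma(D_e)$ of dimension $\alpha^k$, and $C'\subseteq D_k$ of dimension $\alpha^c$. Extend $\gamma|_{D_e}$ to a linear map $\gamma':C\to D_k$, and put

$$D_c=\{(u,\gamma'u+u'):u\in C,\ u'\in C'\}.$$

Then $D$ is a subsystem of $W$ with layer dimensions $\alpha,\beta$. Bases adapted to $D$ and to the lower layer make $W$ the required example.

Now take $M\in\mathcal A$ satisfying (a)–(d). By (c), (d) and (F2), $M$ has a filtration whose quotients are the summands in (F1), with some $H'$ in place of $H$. The extensions split by (F1), so $M\cong V^\circ\oplus H'$.

Lift the vectors in (b) to $M_e$. They generate a copy of $S_0^{r_0}$ that meets $N'$ in zero, and its sum with $N'$ is closed.

All these data are defined over a finite extension of $\mathbb F_p$. Regarding them as $\mathbb F_p$-linear scales $V^\circ$, the dimension of $H'$ and the rates by the degree of that extension. ∎

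It remains to replace $H'$ by $H$. Call a linear space $\mathcal B$ of maps *expanding* if $\dim\mathcal BU\ge\dim U$ for every subspace $U$ of the domain, where $\mathcal BU$ is the span of all images of $U$. We use the following theorem [15], [16, Theorem 1.5 and Corollary 1.7].

**(F3)** Over a finite field, if $\mathcal B$ is expanding, then for some $b$ there is an injective $b\times b$ block matrix with all blocks in $\mathcal B$.

The cited statement is for square matrices. The rectangular case follows by adding columns with arbitrary entries.

***Lemma 3:*** If every cross-ratio has degree greater than $\nu$, then for some $b$, a closed subsystem of $V^b$ carries $br$.

*Proof:* Let $(f^\circ,f'):N\to V^\circ\oplus H'$ be the inclusion in Lemma 2. Shrink $N_e'$ until $\varphi$ is bijective at $e$. This does not affect closedness.

Consider the matrix pencil $\sigma_1,\sigma_2:N_e'\to\Sigma(N')$. By Kronecker's canonical form, it is a direct sum of blocks of three kinds:

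- Blocks $L_d$, $d\ge0$. These map polynomials in $\zeta$ of degree less than $d$ to polynomials of degree at most $d$, by $\sigma_1g=-\zeta g$ and $\sigma_2g=g$. Each $\sigma_k$ has a one-dimensional cokernel.
- Transposes of these blocks. Their domain is nonzero and each $\sigma_k$ is onto.
- Square blocks. At most one $\sigma_k$ is singular, and it then has a one-dimensional cokernel.

In $S_k$, the map $\sigma_k$ is zero and $\sigma_i$ is bijective. So on any block, the rank of $\varphi_k$ at $e$ is at most $\dim\operatorname{coker}\sigma_k$. Now $\varphi$ is injective at $e$, and at most $\nu$ of the maps $\varphi_k$ are nonzero. The only possible blocks are therefore $L_d$ with $d\le\nu$, and $1\times1$ blocks with some $\sigma_k=0$. The pencil of $S_0$ is $L_1$, so the same holds for $N$. The $1\times1$ blocks are killed by $f'$, because every $\sigma_k$ is bijective in $H'$.

The pencil of $H$ is $\sigma_1=-\Gamma$, $\sigma_2=I$. Each $H_l\to\Sigma(H)$ is bijective, and $H_c$ is the kernel of $\bigoplus_lH_l\to\Sigma(H)$. Hence every morphism from the pencil of $N$ to that of $H$ extends to a homomorphism $N\to H$. For every vector $u$, the rule $g\mapsto g(\Gamma)u$ defines such a morphism on $L_d$. If $g\ne0$ and $\deg g\le\nu$, then $g(\Gamma)$ is invertible by hypothesis.

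We claim that $\mathcal B=\{\Sigma(f):f\in\operatorname{Hom}(N,V)\}$ is expanding. Let $U\subseteq\Sigma(N)$. If $\Sigma(f')U=0$, then $\Sigma(f^\circ)$ is injective on $U$. Otherwise some vector of $U$ has a nonzero component in a block $L_d$, and the preceding paragraph gives $\Sigma(H)\subseteq\mathcal BU$. Therefore

$$\dim\mathcal BU\ge\dim\Sigma(f^\circ)U+\dim\Sigma(H')\ge\dim U.$$

The space of maps $\Sigma_{\mathcal T}(f)$ is also expanding. For $|\mathcal T|=3$ it equals $\mathcal B$. For $|\mathcal T|<3$ we have $\Sigma_{\mathcal T}(H')=0$, so $\Sigma_{\mathcal T}(f^\circ)$ is already injective. It follows that the space of maps $\Sigma(f)\oplus\Sigma_{\mathcal T}(f)$ is expanding: intersect a given subspace with the first summand and project it to the second.

By (F3), some $f:N^b\to V^b$ makes both $\Sigma(f)$ and $\Sigma_{\mathcal T}(f)$ injective. The maps $N_l\to\Sigma(N)$, $N_c\to\bigoplus_lN_l$ and $N_e\to N_c$ are injective, so $f$ is injective. Finally, $\operatorname{Ker}_{\mathcal T}H$ and $\operatorname{Ker}_{\mathcal T}H'$ have equal dimension. Thus (9) shows that $f(N^b)$ is closed. ∎

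Lemmas 1–3 prove achievability.

### *B. Converse proof*

We prove Proposition 1, which also completes Theorem 1. Treat the private part of $X_l$ as private randomness. Keep only the function $Y\bmod V_e$ of the eavesdropper's observation. Conditions (1) and (2) remain valid.

Each message multiplies the joint law by a factor that depends only on the transcript and on the speaker's own variables. This has two consequences. A message of Terminal $l$ is conditionally independent of $Y^n$, given $Y_l^n$ and the earlier messages. Also, the key estimates of Terminal $l$ are conditionally independent of those of the other terminals, given $(Y_l^n,F)$. Every key has a second holder, so Fano's inequality gives

$$H(K_a|Y_l^n,F)=o(n)\qquad(a\ne l).\tag{10}$$

Put $Y_e=Y_c=Y$. For each vertex $v$, let

$$J_t^v=Y_v^n\bmod V_{t,v}^n.$$

Then $J_t^e$ determines $J_t^c$, which determines $J_t^l$. Each of these variables becomes coarser as $t$ increases.

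Let $K^{(v)}$ list the keys $K_a$ with $a\ne v$, so that $K^{(e)}$ and $K^{(c)}$ list all four. Let $K^{(v)}_{<a}$ list those among them with index less than $a$. Set $\kappa_l^l=0$, and otherwise define

$$\begin{aligned}n\kappa_a^v(t)&=H(K_a|K^{(v)}_{<a},J_t^v,F),\\ nz^v(t)&=H(Y_v^n|K^{(v)},J_t^v,F),\\ nw^v(t)&=I(Y_v^n;F|J_t^v).\end{aligned}$$

These functions are bounded and nondecreasing in $t$, and by (10) they are $o(1)$ at $t=0$. We verify (4)–(8) up to $o(1)$. A subsequential limit then gives the required profiles.

Condition (4) follows from the chain rule, (10), and $H(Y_v^n|J_t^v)=n\dim V_{t,v}$.

The inequalities in (5) hold because conditioning reduces entropy. Since $J_L^e$ is known to the eavesdropper, (1) gives $\kappa_a^e(L)\to R_a$. No coordinate of $\kappa_a$ exceeds $\frac1n\log|\mathcal K_a|$, so the equality in (5) follows.

The first inequality in (6) holds because $(Y_i,Y_j)$ determines $Y$. For the second,

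$$\begin{aligned}n[z^l(L)-z^l(t)]&=H(J_t^l|K^{(l)},F)\\&\overset{(a)}{=}H(J_t^l|K^{(c)},F)+o(n)\\&\le H(J_t^c|K^{(c)},F)+o(n)\\&=n[z^c(L)-z^c(t)]+o(n),\end{aligned}$$

where (a) uses $I(K_l;Y_l^n,K^{(l)},F)=o(n)$, a consequence of (2) and (10).

For (7), suppose that Terminal $l$ sends the $u$-th message $F_u$. Then

$$\begin{aligned}I(Y^n;F_u|J_t^c,F^{u-1})&=H(F_u|J_t^c,F^{u-1})-H(F_u|Y_l^n,F^{u-1})\\&\le I(Y_l^n;F_u|J_t^l,F^{u-1}).\end{aligned}$$

Summing over all messages gives (7).

Finally, the chain rule and (10) give

$$n[y^v(t)-y^v(s)]=H(J_s^v|J_t^v,F,K_0)+o(n).$$

So (8) follows from the next lemma. It is a form of the finite Brascamp–Lieb inequality [17], and we prove it by Ball's convolution argument (see [18]).

***Lemma 4:*** For $s<t$ and any finite random variable $Q$, the vector $h$ with $h^v=\frac1nH(J_s^v|J_t^v,Q)$ lies in $P(W)$, where $W=V_t/V_s$.

*Proof:* It suffices to show that $\theta\cdot h\le\max_{N\subseteq W}\theta\cdot\mathbf{dim}\,N$ for every $\theta\in\mathbb R^5$. We have $h^e\ge0$ and $h^l\le\dim W_l$. In a subsystem we may always replace $N_e$ by $0$ and $N_l$ by $W_l$. So we may assume that $\theta_e\ge0$ and $\theta_l\le0$.

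Given $J_t^c$, subtracting a known vector from $J_s^c$ leaves a vector $\xi\in W_c^n$. Put $Q'=(J_t^c,Q)$. Since $W_e\to W_c$ is injective,

$$nh^c=H(\xi|Q'),\quad nh^l\ge H(\xi_l|Q'),\quad nh^e\le H(\xi|\xi\bmod W_e^n,Q').$$

Thus $n\,\theta\cdot h\le\Phi(\xi|Q')$, where

$$\Phi(\xi)=(\theta_c+\theta_e)H(\xi)-\theta_eH(\xi\bmod W_e^n)-\sum_l|\theta_l|H(\xi_l)$$

and conditioning applies to every term. The chain rule gives $\Phi(\xi,\xi')\le\Phi(\xi)+\Phi(\xi'|\xi)$. Hence $\theta\cdot h\le\mu$, the maximum of $\Phi$ over distributions on $W_c$.

If $\xi,\xi'$ are independent maximizers, then

$$2\mu=\Phi(\xi+\xi',\xi')\le\Phi(\xi+\xi')+\mu,$$

so their sum is a maximizer. Translate a maximizer so that its support contains zero. Its convolution powers converge to the uniform law on a subspace $N_c$, which is therefore a maximizer too. Let $N_e=N_c\cap W_e$, and let $N_l$ be the image of $N_c$. Then $\mu=\theta\cdot\mathbf{dim}\,N$. ∎

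### *C. Proofs of Corollaries 2 and 3 and Remark 2*

*Corollary 2.* For an achievable rational $R_0$, Section IV.A gives a homomorphism $S_0^{r}\to V^n$ that is injective on $\Sigma$, with $r/n=R_0$. This forces $r\le n\dim U_l$ and $2r\le n\dim(U_1+U_2)$.

Conversely, assume these inequalities. A subspace of $\Sigma(S_0)^r$ lies in $E^r$, where $E\subseteq\Sigma(S_0)\cong\mathbb F_2^2$ is spanned by the components of its vectors. The plane $\mathbb F_2^2$ has just three lines, which are the images of $\sigma_1,\sigma_2,\sigma_3$. Under the homomorphisms $S_0^r\to V^n$, the images of the subspace span $U_l^n$ if $E$ is the $l$-th line, and $(U_1+U_2)^n$ if $E$ is the plane. The space of maps is therefore expanding, and (F3), (9) and Lemma 1 apply.

*Corollary 3.* Here $V=H$ and $L=1$. Measure dimensions in units of $\log q$. By symmetry of the linear program, assume $R_1\ge R_2\ge R_3$. Conditions (4) and (7) give

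$$2R_0+R_1+R_2+R_3+(z^1+z^2+z^3-z^c)\le1.$$

By (6), the bracket is at least $z^1$. By (8), $y^e\le y^1$, so $z^1\ge R_1$. This proves the converse.

For achievability, take $z=R_1(0,2;1,1,1)$. Then

$$\begin{aligned}y={}&(R_1+R_2)(1,2;1,1,1)+R_3(1,1;1,1,1)\\&+(R_1-R_2)(0,1;0,1,1)+(R_2-R_3)(0,0;0,0,1).\end{aligned}$$

The four vectors are dimension vectors of subsystems, and their weights sum to $2R_1+R_2\le1$. Hence $y\in P(V)$. The vector $w$ defined by (4) is nonnegative and satisfies (7). If $R_0=R_3=0$, then $w^c=w^1+w^2$, so Terminal 3 may be silent.

*Remark 2.* Given a perfect linear scheme, let $N_c$ be the space of source values with zero transcript, and let $N_l$ be its projections. Choose $N_e\subseteq N_c\cap V_e^n$ on which the map to the keys is bijective. Then $\Sigma(N)$ embeds in $\Sigma(V^n)$, which has dimension $n\log q$.

Regard $K_0$ as part of $K_1$. The block argument in Lemma 3 does not use privacy among the legitimate terminals. Since $\lambda\ne0,1$, as in Corollary 3, it shows that the pencil of $N$ consists of blocks $L_d$. A morphism from $L_d$ has the form $g\mapsto g(\lambda)u$, so it is injective only if $d<\delta$. Thus $\dim N_e\le(1-1/\delta)\dim\Sigma(N)$, which is the stated bound. The computation of $\mathcal R_{\mathcal T}$ in Corollary 3 did not use the degree of $\lambda$, so the outer bound contains the stated tuple.

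## V. CONCLUSION

We have determined the capacity region for a secret key and up to $\nu$ private keys from four-terminal finite linear sources with no cross-ratio of degree at most $\nu$. The result holds for every set of speakers, so it covers the third private key and the reversed channel proposed in [1]. For these sources, interaction, randomization and nonlinear coding give no gain.

For the excluded cross-ratios the outer bound remains valid, but perfect linear schemes can fall short of it. We have not determined the capacity region in those cases. The simplest one in characteristic two is the source of Corollary 3 over $\mathbb F_4$ with two private keys.
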